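# Duplicate Worlds in the Logic of Relative Likelihood: Inapproximability and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

When likelihood is given by a partial order on worlds, a consistent formula may require several worlds with the same truth assignment. We call the least possible bound on the number of such copies the *multiplicity* of the formula. Although consistency is in NP, we show that for every constant $c$ it is NEXPTIME-hard to distinguish multiplicity 1 from multiplicity greater than $c$. For consistent conjunctions of $m$ likelihood comparisons and $k\ge2$ negated comparisons, we also find a sharp threshold. Allowing $k$ copies always gives a model with at most $k(m+1)$ worlds. Deciding whether $k-1$ copies suffice is NEXPTIME-complete, and under any bound below $k$ the worst-case size of a smallest model is $(m\pm k^{O(1)})\binom{k}{\lfloor k/2\rfloor}$.

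## 1. Introduction

A *preferential structure* consists of a set of worlds, an order saying which worlds are more likely than which, and a truth assignment at each world. Halpern (1997), building on Lewis (1973), used these structures to interpret $\varphi\gg\psi$, read "$\varphi$ is more likely than $\psi$". He axiomatized the resulting logic and noted that its satisfiability problem is NP-complete, for partial as well as total orders.

He also found a difference between the two cases. With a total order, one world per truth assignment is always enough. With a partial order, some formulas can be satisfied only by duplicating a truth assignment. An agent who accepts such a formula distinguishes situations that her vocabulary does not distinguish.

How much is her vocabulary missing? Define the *multiplicity* $\mu(\sigma)$ of a formula $\sigma$ to be the least $c\ge1$ such that $\sigma$ has a model with at most $c$ worlds per truth assignment. Then $\lceil\log_2\mu(\sigma)\rceil$ is exactly the number of primitive propositions that must be added before worlds can be identified with truth assignments. We ask how hard it is to determine or estimate this number, and how large a model must be if it economizes on copies.

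Our main result is that even a rough estimate is intractable. For every constant $c$, it is NEXPTIME-hard to distinguish formulas that need no duplication from consistent formulas that need more than $c$ copies. Spare copies also fail to restore small models: even among formulas of length $n$ and multiplicity 1, an allowance of $n^{o(1)}$ copies does not guarantee a model of polynomial size.

For conjunctions of comparisons and negated comparisons, we locate the exact point at which copies cease to matter. If $k\ge1$ conjuncts are negated, a familiar argument shows that $k$ copies suffice for a model of quadratic size, provided that there is a model at all. We show that with one copy fewer, satisfiability is already NEXPTIME-complete. Moreover, the worst-case size of a smallest model is essentially the same for every bound from 1 to $k-1$.

Section 2 gives the definitions and upper bounds, and introduces the networks used in all our lower bounds. Section 3 presents the main results. Earlier work is discussed in Section 4, and an open problem in Section 5. The longer proofs are collected in Appendix A.

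## 2. From Copies of Worlds to Networks

We use Halpern's language of Boolean combinations of formulas $\varphi\gg\psi$, where $\varphi$ and $\psi$ are propositional. Truth assignments are always taken over the primitive propositions of the formula under discussion. We write $[n]$ for $\{1,\dots,n\}$.

A *structure* is a triple $M=(W,\succ,\pi)$, where $W$ is finite, $\succ$ is a strict partial order on $W$, and $\pi(w)$ is a truth assignment for each $w\in W$. We say that $u$ is *above* $w$ if $u\succ w$, and write $u\succeq w$ if $u\succ w$ or $u=w$. We have $M\models\varphi\gg\psi$ if some world satisfies $\varphi$ and every $\psi$-world has a $\varphi$-world above it.

This is Halpern's semantics in the finite case; it depends only on the strict part of his preorder. A formula is *consistent* if it has a model. His completeness proof produces finite models, so finiteness is no restriction.

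**Definition 2.1:** A structure is *$c$-bounded* if no truth assignment occurs at more than $c$ worlds. The *multiplicity* $\mu(\sigma)$ is the least $c\ge1$ such that $\sigma$ has a $c$-bounded model, or $\infty$ if $\sigma$ is inconsistent. A *specification* is a conjunction of *assertions* $\varphi\gg\psi$ and *denials* $\neg(\varphi\gg\psi)$. ∎

**Example 2.2:** Halpern's Example 3.3 is the specification
$$(p\gg\theta)\wedge\neg((p\wedge q)\gg\theta)\wedge\neg((p\wedge\neg q)\gg\theta),\qquad\text{where }\theta=\neg p\wedge q.$$
One $\theta$-world must have no $(p\wedge q)$-world above it, and one must have no $(p\wedge\neg q)$-world above it. The assertion prevents these from being the same world. The multiplicity is 2. ∎

We begin with upper bounds. Part (a) adapts the known construction of models from chains, discussed in Section 4.

**Proposition 2.3:** *Let $\sigma$ be a specification with $m$ assertions and $k\ge1$ denials.*

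*(a) If $\sigma$ is consistent, it has a $k$-bounded model with at most $k(m+1)$ worlds.*

*(b) If $\sigma$ has a $c$-bounded model, it has one with at most $k+m\binom{k}{\lfloor k/2\rfloor}$ worlds.*

**Proof:** See Appendix A. ∎

A denial places a restriction on all worlds above some world. Assertions pass these restrictions upward, and a shortage of copies forces a single world to inherit several of them. The next definition isolates this process. The restrictions are called signals.

**Definition 2.4:** A *network* consists of:

- a finite set $J$ of *signals*;
- a finite set of *nodes*, each node $v$ *admitting* a set $A(v)\subseteq J$;
- some distinguished nodes $s$, called *sources*, with $A(s)\neq\emptyset$;
- a list of *links* $X\leadsto Y$, where $X$ and $Y$ are sets of nodes and $Y\ne\emptyset$.

We require that the nodes can be given integer *heights* so that, in each link $X\leadsto Y$, every node of $Y$ is higher than every node of $X$.

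Suppose that each node $v$ is assigned a family $\mathcal T(v)$ of nonempty subsets of $A(v)$, called its *types*. We say that $v$ *carries* $S$ if $S$ is contained in one of its types. The assignment is a *solution* if each source $s$ carries $A(s)$ and, for each link $X\leadsto Y$, every type of a node in $X$ is carried by some node in $Y$. It is a *$c$-solution* if also $|\mathcal T(v)|\le c$ for all $v$. Its *size* is $\sum_v|\mathcal T(v)|$. ∎

To express a network $N$ in the logic, give its nodes *tags* so that nodes with the same tag admit different sets. Take a primitive proposition for each tag, and a primitive proposition $p_j$ for each signal $j$. Identify $v$ with the truth assignment that makes true exactly its tag and the $p_j$ with $j\in A(v)$. Let $\varphi_X$ be a formula true at exactly the nodes in $X$. For a source $s$, let $\chi_s=\bigvee_{j\in A(s)}\neg p_j$. Define
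$$\sigma_N=\bigwedge_{X\leadsto Y}(\varphi_Y\gg\varphi_X)\ \wedge\bigwedge_{s\text{ a source}}\big((\varphi_{\{s\}}\gg\mathit{false})\wedge\neg(\chi_s\gg\varphi_{\{s\}})\big).$$
This specification has one denial per source, and one assertion per link or source.

**Lemma 2.5:**

*(a) If $\sigma_N$ has a $c$-bounded model with $w$ worlds, then $N$ has a $c$-solution of size at most $w$.*

*(b) If $N$ has a $c$-solution, then $\sigma_N$ has a model with exactly $c$ worlds for every truth assignment.*

**Proof:** See Appendix A. ∎

Our networks have many nodes, but few tags, sources, and links, and the formulas $\varphi_X$ are short. In checking this we use the standard fact that "exactly $i$ of these propositions are true" has a formula constructible in polynomial time (Wegener, 1987).

The basic network is the *cube* $Q(D,r)$, where $1\le r\le|D|$. Its set of signals is $D$. For each $S\subseteq D$ with $|S|\ge r$ it has a node $z_S$ admitting $S$, and all these nodes share one tag. The sources are the $z_S$ with $|S|=r$. For each $j\in D$ and $r\le i<|D|$ there is a link
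$$\{z_S:|S|=i,\ j\notin S\}\leadsto\{z_S:|S|=i+1,\ j\in S\}.$$
For fixed $r$, its specification has length polynomial in $|D|$.

**Lemma 2.6:**

*(a) Setting $\mathcal T(z_S)=\{S\}$ gives a 1-solution of $Q(D,r)$.*

*(b) In every $r$-solution of $Q(D,r)$, each $z_S$ carries $S$.*

*(c) If $\mathcal T_1,\dots,\mathcal T_c$ are solutions of $Q(D,1)$ with $\sum_i|\mathcal T_i(v)|\le c$ at every node $v$, then $\mathcal T_i(z_S)=\{S\}$ for all $i$ and $S$.*

**Proof:** Part (a) is immediate. We prove (b) and (c) by induction on $|S|$, the sources being the base case. Suppose that $j\in S$ and $z_{S-\{j\}}$ carries $S-\{j\}$. In the link indexed by $j$ and $|S|-1$, the only target that can carry this set is $z_S$. Thus, in the inductive step, $z_S$ carries $S-\{j\}$ for every $j\in S$.

In (b), there are at least $r+1$ such sets and at most $r$ types. Two of the sets lie in the same type, which is therefore $S$. In (c), each of the $c$ families $\mathcal T_i(z_S)$ is nonempty, so each has exactly one member. That member contains every $S-\{j\}$, and hence equals $S$. ∎

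Parts (a) and (b) show why spare copies do not help. One copy is enough for the cube, yet $r$ copies cannot prevent any set $S$ from being assembled.

## 3. The Cost of Bounding Copies

We first consider the problem of estimating multiplicity.

**Theorem 3.1:** *Fix $c\ge1$. Every language in NEXPTIME has a polynomial-time reduction to consistent specifications that maps members to specifications of multiplicity 1, and nonmembers to specifications of multiplicity greater than $c$. In the first case there is a model with exactly one world per truth assignment.*

**Proof:** The cube supplies addresses for tuples of cells in an exponentially large tiling problem. A $c$-bounded model gives each tuple a list of at most $c$ proposed ways of tiling it. For sufficiently long tuples, such lists yield an actual tiling. The details are in Appendix A. ∎

Thus, it is NEXPTIME-hard to approximate $\mu$ within any constant factor, or the number of missing propositions within any additive constant. Satisfiability is also NEXPTIME-hard for every class of structures that includes all partial orders on the set of truth assignments and has a constant bound on copies. By the nondeterministic time hierarchy theorem, none of these satisfiability problems is in NP.

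We can measure directly how little spare copies do for the size of a model. Part (b) applies even when their number grows with the formula.

**Theorem 3.2:**

*(a) For $c\ge1$ and $d\ge2c$, there is a specification of multiplicity 1 and length $d^{O(c)}$ whose $c$-bounded models all have at least $2^{d-1}$ worlds.*

*(b) For every prime $q$ and $d\ge2$, there is a specification of multiplicity 1 and length $q^{O(d)}$ whose $q$-bounded models all have at least $q^{\lfloor d^2/4\rfloor}$ worlds.*

**Proof:** See Appendix A. ∎

Suppose that formulas of length $n$ are allowed $n^{o(1)}$ copies. If we fix $d$ in (b) and let $q$ grow, the allowance is eventually at most $q$, so $n^{\Omega(d)}$ worlds are needed. Since $d$ is arbitrary, no polynomial bounds the size of the models.

By Proposition 2.3(a), all these difficulties disappear when there are as many copies as denials. They are present in full when there is one copy fewer.

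**Theorem 3.3:** *Let $c(k)$ be a positive integer computable in time polynomial in $k$, with $c(k)<k$ for all sufficiently large $k$. Deciding whether a specification with $k$ denials has multiplicity at most $c(k)$ is NEXPTIME-complete, even for consistent specifications. Here $k$ varies with the input. In particular, this holds for $c(k)=k-1$.*

**Proof:** See Appendix A. ∎

Theorem 3.3 needs a different construction, since $Q(D,c)$ has far more than $c$ sources. We instead use the single surplus denial repeatedly to manufacture $c$ mutually incompatible "colors", which then occupy all the available copies.

The same construction determines the size of models below the threshold. Let $F_c(k,m)$ be the maximum, over specifications with $k$ denials, $m$ assertions, and multiplicity at most $c$, of the number of worlds in a smallest $c$-bounded model.

**Theorem 3.4:** *There is a polynomial $p$ such that, for all $m$ and all $1\le c<k$,*
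$$(m-p(k))\binom{k}{\lfloor k/2\rfloor}\ \le\ F_c(k,m)\ \le\ m\binom{k}{\lfloor k/2\rfloor}+k.$$
*For $c\ge k\ge1$, we have $F_c(k,m)\le k(m+1)$.*

**Proof:** See Appendix A. ∎

As $m$ grows, each assertion costs $\binom{k}{\lfloor k/2\rfloor}$ worlds in the worst case, whether we allow one copy or $k-1$. With $k$ copies it costs at most $k$.

## 4. Related Work

Earlier work bears on the need for copies, on complexity, and on our proof techniques.

Kraus, Lehmann, and Magidor (1990) allow several states to share a truth assignment, and observe that this is needed to represent all preferential consequence relations. Structures without duplicates are called *injective*. Their consequence relations are studied by Freund (1993) and by Pino Pérez and Uzcátegui (2000), and Gabbay and Schlechta (2008) discuss the role of copies more generally. These works, like Halpern's Theorem 2.10, concern the representation of a fully specified relation. A formula specifies only part of a relation, and its multiplicity is a minimum over all completions. We know of no published work on approximating this minimum.

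Lehmann and Magidor (1992, Lemma 8) show that a conditional that is not entailed fails in a single chain, and they prove that preferential entailment is co-NP-complete. Friedman and Halpern (1994) treat Boolean combinations of conditionals. Giordano, Gliozzi, Olivetti, and Pozzato (2009) use disjoint unions of chains, which they call multi-linear models. Proposition 2.3(a) is this idea with a count of copies added, and Theorems 3.3 and 3.4 show that its use of $k$ copies is essential. Sauerwald, Meier, and Kontinen (2025) study inference from a structure that is given in the input.

Our lower bounds also apply to the conditional $\varphi\to\psi$, which says that all maximal $\varphi$-worlds satisfy $\psi$. In $\sigma_N$, replace the assertion for a link by $(\varphi_X\vee\varphi_Y)\to\varphi_Y$, and the two conjuncts for a source by $\neg((\varphi_{\{s\}}\vee\chi_s)\to\chi_s)$. The first says that every $X$-world has a $Y$-world above it. The second says that some $s$-world has no $\chi_s$-world above it. These are the properties used to prove Lemma 2.5.

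The closest complexity phenomenon that we know in the literature occurs in description logic. Lutz, Areces, Horrocks, and Sattler (2005) obtain NEXPTIME-completeness from key constraints, which identify individuals having the same values. Their language has nested modalities, which can generate exponentially many individuals. Here there is no nesting, and the shortage of copies itself generates the worlds.

Two ideas in the proof of Theorem 3.1 come from hardness of approximation. Lemma A.1 is a variant of the "baby PCP theorem" of Barto and Kozik (2022); see also Guruswami, Ren, and Sandeep (2024). We include a proof of the version needed. The test signals adapt the set systems that Lund and Yannakakis (1994) use for set cover.

## 5. Conclusion

The low complexity of Halpern's logic over partial orders depends on the freedom to duplicate worlds. For specifications, one copy per denial always suffices, while one fewer leads to NEXPTIME-completeness and exponentially large models. Approximating the number of copies needed within any constant factor is NEXPTIME-hard as well. The reduction in Theorem 3.1 is polynomial only for fixed $c$, and we do not know whether approximation within a slowly growing factor remains NEXPTIME-hard.

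## Appendix A. Proofs

Throughout, we use the fact that a solution of a network restricts to a solution of any network contained in it.

### Proof of Proposition 2.3

Let $M$ be a model of $\sigma$, and let $>$ be a linear order extending $\succ$. Write the assertions as $\varphi_i\gg\psi_i$ and the denials as $\neg(\varphi'_j\gg\psi'_j)$. If $\varphi'_j$ holds nowhere in $M$, then the $j$th denial holds in every structure built from the truth assignments of $M$, and we ignore it. For each other $j$, choose a *witness* $w_j$, that is, a $\psi'_j$-world with no $\varphi'_j$-world above it.

We prove (b) first. Put $T(w)=\{j:w\succeq w_j\}$. Define $u\succ^*w$ if either $T(u)\supsetneq T(w)$, or $T(u)=T(w)$ and $u>w$. This is a strict partial order containing $\succ$, so the assertions still hold. If $u\succ^*w_j$, then $j\in T(u)$ and $u\ne w_j$, so $u\succ w_j$. Hence the witnesses remain witnesses.

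Now retain only the witnesses and, for each $i$, the $\succ^*$-maximal $\varphi_i$-worlds. The result is a model, and it is $c$-bounded if $M$ is. For fixed $i$, distinct maximal worlds have incomparable sets $T(w)$. By Sperner's theorem, an antichain of subsets of $[k]$ has at most $\binom{k}{\lfloor k/2\rfloor}$ members. This proves (b).

For (a), return to $M$. For each witness, form a chain $Z_j$, ordered by $>$, by taking the $>$-greatest world of each truth assignment occurring in $\{w:w\succeq w_j\}$. Form a chain $Z_0$ by taking the $>$-greatest world of each truth assignment of $M$ that occurs in none of these chains. Take disjoint copies of the chains, make the $Z_j$ with $j\ne0$ mutually incomparable, and put $Z_0$ below all of them. This structure is $k$-bounded and has the same truth assignments as $M$.

Consider a $\psi_i$-world $w$ in one of the chains, and a $\varphi_i$-world $u\succ w$ in $M$. If $w\in Z_j$ with $j\ne0$, then $u\succeq w_j$, and the representative of $\pi(u)$ in $Z_j$ is above $w$. If $w\in Z_0$, then $\pi(u)$ is represented either in another chain or higher in $Z_0$. Thus the assertions hold. The representative of $\pi(w_j)$ in $Z_j$ witnesses the $j$th denial, since every world above it was above $w_j$ in $M$.

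Finally, apply the reduction from (b) with these witnesses. Each $T(w)$ has at most one element, so at most $k$ worlds are retained for each assertion. ∎

### Proof of Lemma 2.5

(a) For each source $s$, there is a world $w_s$ with truth assignment $s$ and no $\chi_s$-world above it. Indeed, some $s$-world exists by the assertion for $s$. If there are no $\chi_s$-worlds, any $s$-world will do, and otherwise the denial supplies one. Every $w\succeq w_s$ satisfies $p_j$ for all $j\in A(s)$.

Put $T(w)=\bigcup\{A(s):w\succeq w_s\}$, and let $\mathcal T(v)$ consist of the nonempty sets $T(w)$ with $\pi(w)=v$. These are subsets of $A(v)$, and each source $s$ carries $A(s)$. Since $u\succ w$ implies $T(u)\supseteq T(w)$, the assertion for each link gives the condition on that link. The bounds on $|\mathcal T(v)|$ and on the size are immediate.

(b) Take $c$ worlds for each truth assignment. Give each world $w$ a set $T(w)$ so that each type of a node $v$ is given to one of the worlds for $v$, and all remaining worlds receive $\emptyset$. A world has the height of its node, or height 0 if its truth assignment is not a node. Let $u\succ w$ if $u$ is higher than $w$ and $T(u)\supseteq T(w)$. This is a strict partial order.

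Consider a link $X\leadsto Y$. There are $Y$-worlds, and an $X$-world with $T(w)=\emptyset$ is below all of them. Every other $X$-world is below a $Y$-world because $\mathcal T$ is a solution. For a source $s$, consider the $s$-world with $T(w)=A(s)$. Every world above it belongs to a node $v$ with $A(v)\supseteq A(s)$, and so falsifies $\chi_s$. Thus both conjuncts for $s$ hold. ∎

### Proof of Theorem 3.1

We use a standard NEXPTIME-complete problem (see Börger, Grädel, & Gurevich, 1997, Theorem 6.1.2). There is a fixed set $\Gamma$ of $g\ge2$ tiles, with horizontal and vertical matching relations. The input is an even number $n$ in unary and a word of at most $n/2$ tiles. The question is whether the $2^{n/2}\times2^{n/2}$ torus has a tiling whose first row begins with that word.

Identify the cells with $G=\{0,1\}^n$. Let $R(y,\gamma,y',\gamma')$ say that placing $\gamma$ at $y$ and $\gamma'$ at $y'$ violates neither the matching relations nor the initial word, and that $\gamma=\gamma'$ if $y=y'$. For fixed $\gamma$ and $\gamma'$, this condition has a polynomial-size formula in the bits of $y$ and $y'$. If $f_1,f_2:G\to\Gamma$ satisfy $R(y,f_1(y),y',f_2(y'))$ for all $y,y'$, then $f_1=f_2$ and this function is a tiling.

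Fix $b\ge1$. Define $t_0=1$ and $t_{s+1}=2(1+gt_s)$, and let $t=t_b$. Note that $g^t>b$. A *partial tuple* is a partial function from $[t]$ to $G$, and a *partial labeling* is a partial function from $[t]$ to $\Gamma$. A labeling $a\in\Gamma^t$ is *valid* for $x\in G^t$ if $R(x_i,a_i,x_{i'},a_{i'})$ holds for all $i,i'$. Below, $I$ ranges over the nonempty subsets of $[t]$.

**Lemma A.1:** *Suppose that, for each $I$, each $u\in G^I$ has a list $L(u)\subseteq\Gamma^I$ of size at most $b$. Suppose also that each $x\in G^t$ has a valid labeling $a(x)$ with $a(x)|_I\in L(x|_I)$ for all $I$. Then there is a tiling.*

**Proof:** Suppose that there is no tiling. Call a partial labeling $\alpha$ *possible* at a partial tuple $u$ if $\alpha\subseteq a(x)$ for some total $x\supseteq u$. If $B\subseteq[t]$ is disjoint from $\operatorname{dom}u$, call $\alpha$ *safe* at $(u,B)$ if it is possible at every extension of $u$ to $\operatorname{dom}u\cup B$. Safety is preserved if we extend $u$ on part of $B$ and replace $B$ by a subset of what remains.

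For $s=0,\dots,b$, we construct a pair $(u,B)$ with $|B|=t_{b-s}$, together with $s+1$ partial labelings that are safe at $(u,B)$. Their domains will lie in $\operatorname{dom}u$, and any two of them will disagree at some coordinate. For $s=b$, each of them extends to a different member of $L(u)$, contradicting $|L(u)|\le b$.

For $s=0$, take $u$ empty, $B=[t]$, and the empty labeling. For the inductive step, let $\alpha$ be one of the current labelings. Split $B$ into halves $B_1$ and $B_2$. Split each $B_h$ into one coordinate $i_h$ and $g$ blocks of size $t_{b-s-1}$.

Fix $h\in\{1,2\}$ and $y\in G$, and let $u_0=u\cup\{i_h\mapsto y\}$. For an extension $u'$ of $u_0$ on coordinates in $B$, put
$$\Lambda(u')=\{\gamma\in\Gamma:\alpha\cup\{i_h\mapsto\gamma\}\text{ is possible at }u'\}.$$
This set is nonempty because $\alpha$ is safe, and it can only shrink when $u'$ is extended. For $r=1,\dots,g$, extend $u_{r-1}$ on the $r$th block of $B_h$ to a partial tuple $u_r$ that minimizes $|\Lambda(u_r)|$.

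Suppose that $|\Lambda(u_r)|=|\Lambda(u_{r-1})|\ge2$ for some $r$. Then every extension of $u_{r-1}$ on the $r$th block leaves $\Lambda$ unchanged. Replace $\alpha$ by $\alpha\cup\{i_h\mapsto\gamma\}$ and $\alpha\cup\{i_h\mapsto\gamma'\}$, for distinct $\gamma,\gamma'\in\Lambda(u_{r-1})$. These two labelings, and all the other current ones, are safe at the pair consisting of $u_{r-1}$ and the $r$th block. This completes the step.

It remains to show that this case occurs for some $h$ and $y$. If it does not, then for every $h$ and $y$ the set $\Lambda(u_g)$ is a singleton $\{f_h(y)\}$. Write $u^{h,y}$ for the corresponding $u_g$. For any $y,y'\in G$, the partial tuples $u^{1,y}$ and $u^{2,y'}$ extend $u$ on the disjoint sets $B_1$ and $B_2$. By safety, some total $x$ extends both and has $a(x)\supseteq\alpha$. Then $a(x)$ has the values $f_1(y)$ at $i_1$ and $f_2(y')$ at $i_2$. Validity gives $R(y,f_1(y),y',f_2(y'))$. Hence there is a tiling, a contradiction. ∎

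We now build a network $H_b$. Ignoring finitely many inputs, assume that $n\ge b$. The set $D$ of signals has two parts.

- The *address signals* are the triples $(i,\ell,\beta)\in[t]\times[n]\times\{0,1\}$. For a partial tuple $u$, let $\langle u\rangle$ consist of those with $i\in\operatorname{dom}u$ and $\beta$ equal to the $\ell$th bit of $u(i)$.
- The *test signals* are the families $\omega=(\omega_I)_I$ with $\omega_I\subseteq\Gamma^I$ and not all $\omega_I$ empty. Their number does not depend on the input.

For $x\in G^t$, call $(x,\omega)$ a *test* if every labeling $a$ valid for $x$ satisfies $a|_I\in\omega_I$ for some $I$.

The network $H_b$ contains $Q(D,b)$ and has no other sources. For each $I$, it has the following further nodes.

- For $u\in G^I$, the node $v_u$ admits all signals except the address signals $(i,\ell,\beta)\notin\langle u\rangle$ with $i\in I$.
- For $\alpha\in\Gamma^I$, the node $d_\alpha$ admits all signals except the test signals $\omega$ with $\alpha\notin\omega_I$.

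Its further links are:

1. $\{z_{\langle u\rangle}:u\in G^I\}\leadsto\{v_u:u\in G^I\}$, for each $I$;
2. $\{z_{\langle x\rangle\cup\{\omega\}}:(x,\omega)\text{ is a test}\}\leadsto\{v_u:u\in G^I\text{ for some }I\}$;
3. $\{v_u:u\in G^I\}\leadsto\{d_\alpha:\alpha\in\Gamma^I\}$, for each $I$.

Heights increase through the cube, then the $v_u$, then the $d_\alpha$. Tag $v_u$ by $\operatorname{dom}u$, and give each $d_\alpha$ its own tag. For fixed $\omega$, being a test is a Boolean combination of constantly many instances of $R$. So, for fixed $b$, the specification $\sigma_{H_b}$ can be constructed in polynomial time.

**Lemma A.2:**

*(a) The network $H_b$ always has a $g^t$-solution.*

*(b) If there is a tiling, then $H_b$ has a 1-solution.*

*(c) If $H_b$ has a solution in which every $z_S$ carries $S$ and every $v_u$ has at most $b$ types, then there is a tiling.*

**Proof:** For (a) and (b), put $\mathcal T(z_S)=\{S\}$ and $\mathcal T(d_\alpha)=\{A(d_\alpha)\}$. In (a), give $v_u$ the types $A(v_u)\cap A(d_\alpha)$ for all $\alpha\in\Gamma^{\operatorname{dom}u}$. In (b), given a tiling $f$, use only $\alpha=f\circ u$. Links 1 and 3 are satisfied in both cases.

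For link 2, let $(x,\omega)$ be a test. In (a), choose any $I$ and $\alpha$ with $\alpha\in\omega_I$. In (b), the labeling $f\circ x$ is valid, so we can choose $I$ with $\alpha=(f\circ x)|_I\in\omega_I$. In either case $\langle x\rangle\cup\{\omega\}\subseteq A(v_{x|_I})\cap A(d_\alpha)$, as required.

For (c), use link 3 to choose, for each type of $v_u$, an $\alpha\in\Gamma^{\operatorname{dom}u}$ such that $d_\alpha$ carries that type. Let $L(u)$ be the set of chosen labelings, so that $|L(u)|\le b$.

Suppose that some $x$ has no valid labeling $a$ with $a|_I\in L(x|_I)$ for all $I$. Put $\omega_I=\Gamma^I-L(x|_I)$. Since $g^t>b$, the set $\omega_{[t]}$ is nonempty, so $\omega$ is a signal. By our supposition, $(x,\omega)$ is a test. By link 2, some type of some $v_u$ contains $\langle x\rangle\cup\{\omega\}$. The address signals force $u=x|_I$, where $I=\operatorname{dom}u$. The labeling $\alpha\in L(x|_I)$ chosen for this type has $\omega\in A(d_\alpha)$, which means that $\alpha\in\omega_I$. This contradicts the definition of $\omega_I$. Thus Lemma A.1 applies. ∎

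To finish the proof of Theorem 3.1, take $\sigma_{H_c}$. By Lemmas A.2(a) and 2.5(b), it is consistent. If there is a tiling, then Lemmas A.2(b) and 2.5(b) give a model with exactly one world per truth assignment. Conversely, a $c$-bounded model gives a $c$-solution of $H_c$. In it every $z_S$ carries $S$, by Lemma 2.6(b). So there is a tiling, by Lemma A.2(c). ∎

### Proof of Theorem 3.2

For (a), use $Q([d],c)$. By Lemmas 2.5 and 2.6, its specification has multiplicity 1, and a $c$-bounded model has at least $\sum_{i\ge c}\binom di\ge2^{d-1}$ worlds.

For (b), let the signals be the vectors of $\mathbb F_q^d$. For each nonzero subspace $U$, take a node $z_U$ admitting $U$. The sources are the nodes of dimension 1. For each nonzero vector $j$ and each $1\le i<d$, take the link
$$\{z_U:\dim U=i,\ j\notin U\}\leadsto\{z_U:\dim U=i+1,\ j\in U\}.$$
A set of vectors is a subspace of dimension $i$ iff it has $q^i$ elements and is closed under addition. Hence the specification has length $q^{O(d)}$. Setting $\mathcal T(z_U)=\{U\}$ gives a 1-solution.

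We claim that in every $q$-solution, $z_U$ has a type that spans $U$. This holds in dimension 1. Let $\dim U\ge2$, let $U'$ be a hyperplane of $U$, and choose $j\in U-U'$. By induction, $z_{U'}$ has a type spanning $U'$. In the link indexed by $j$ and $\dim U'$, only $z_U$ can carry this type. Since $U$ has at least $q+1$ hyperplanes, some type of $z_U$ contains spanning sets of two of them, and therefore spans $U$.

In particular, every node has a type. There are at least $q^{\lfloor d^2/4\rfloor}$ nodes, as we see by counting the graphs of linear maps from $\mathbb F_q^{\lfloor d/2\rfloor}$ to $\mathbb F_q^{\lceil d/2\rceil}$. Now apply Lemma 2.5. ∎

### Proof of Theorem 3.3

Fix $1\le c<k$ and a set $J$ of $k$ signals. We first show that $k$ sources suffice to assemble any prescribed proper subset of $J$.

**Lemma A.3:** *Let $\mathcal U$ be a family of nonempty proper subsets of $J$. In time polynomial in $k$ and $|\mathcal U|$, one can construct a network with $k$ sources, admitting the singletons of $J$, and with a node $o_U$ admitting $U$ for each $U\in\mathcal U$, such that:*

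*(a) in every $c$-solution, each $o_U$ carries $U$;*

*(b) in some $c$-solution, $\mathcal T(o_U)=\{U\}$ for every $U$.*

**Proof:** Call $o_U$ a *port* for $U$. The sources are ports for the singletons. We add ports one at a time, maintaining (a) and (b) for all of them.

Suppose that we have ports for a list of $c+1$ sets $S_1,S_2,B_1,\dots,B_{c-1}$. Suppose also that $U=S_1\cup S_2$ contains no $B_i$, and that no $B_i$ contains another set in the list. Add a node $v$ admitting $J$, a node $o_U$ admitting $U$, and nodes $e_i$ admitting $B_i$. Link each of the $c+1$ ports to $\{v\}$, and add the link
$$\{v\}\leadsto\{o_U,e_1,\dots,e_{c-1}\}.$$

In a $c$-solution, some type of $v$ contains two of the $c+1$ sets. No $e_i$ can carry that type, so $o_U$ does. The two sets must then be $S_1$ and $S_2$, which proves (a). For (b), give $v$ the types $U,B_1,\dots,B_{c-1}$, and give each other new node its admitted set as its only type.

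We first apply this step to every pair $\{i,j\}$. Take $S_1=\{i\}$ and $S_2=\{j\}$, and let the $B$'s be $c-1$ other singletons. These exist because $c-1\le k-2$.

Next let $U\neq J$ have at least three elements. Choose distinct $i,j\in U$ and some $\ell\notin U$. Recursively construct a port for $S_1=U-\{j\}$. Take $S_2=\{i,j\}$, and let the $B$'s be $c-1$ distinct pairs containing $\ell$. None of these pairs is contained in $U$. None contains $S_1$ or $S_2$, since those sets have at least two elements and omit $\ell$. So the step applies. Once the pairs are available, each $U$ takes at most $k$ steps. ∎

Put $\kappa=\lceil\log_2c\rceil$. Suppose that $J$ is the disjoint union of a set $P$ of size $2\kappa$ and a nonempty set $D$. Choose distinct $\kappa$-element subsets $C_1,\dots,C_c$ of $P$, called *colors*. This is possible because $\binom{2\kappa}{\kappa}\ge2^\kappa\ge c$. If $c=1$, the only color is empty. For $j\in D$, the set $C_r\cup\{j\}$ is a nonempty proper subset of $J$.

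Let $N$ be a network with signals in $D$ whose sources admit singletons. Define $N^*$ as follows.

1. Start with the network of Lemma A.3 for the sets $C_r\cup\{j\}$.
2. Add the nodes and links of $N$, adding $P$ to every admitted set. The sources of $N$ become ordinary nodes.
3. If $s$ was a source of $N$ admitting $\{j\}$, link each port $o_{C_r\cup\{j\}}$ to $\{s\}$.
4. Add $c$ nodes admitting $C_1\cup D,\dots,C_c\cup D$, and one link from the set of all nodes of $N$ to the set of these $c$ nodes.

Thus $N^*$ has exactly $k$ sources. The polynomially many nodes outside $N$ receive individual tags, so $\sigma_{N^*}$ can be constructed in time polynomial in $k$ and the length of $\sigma_N$.

**Lemma A.4:**

*(a) If $\mathcal T$ is a $b$-solution of $N$, then $N^*$ has a $bc$-solution that gives each node $v$ of $N$ the types $C_r\cup T$, for $r\in[c]$ and $T\in\mathcal T(v)$.*

*(b) If $\mathcal T^*$ is a $c$-solution of $N^*$, then for each $r\in[c]$,*
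$$\mathcal T_r(v)=\{T\cap D:T\in\mathcal T^*(v),\ C_r\subseteq T\}-\{\emptyset\}$$
*defines a solution of $N$. Moreover, $\sum_r|\mathcal T_r(v)|\le c$ for every node $v$ of $N$.*

**Proof:** For (a), use Lemma A.3(b) on the nodes from step 1, and give each node from step 4 its admitted set as its only type. All links are then satisfied.

For (b), Lemma A.3(a) and step 3 show that $\mathcal T_r$ satisfies the condition on sources. It satisfies the links because any superset of a type containing $C_r$ also contains $C_r$. By step 4, if $T$ is a type of a node of $N$, then $T\cap P$ is contained in some color. The colors are distinct and have equal size, so $T$ contains at most one of them. This gives the bound on the sum. ∎

We can now prove Theorem 3.3. Membership in NEXPTIME follows by guessing and checking a model of the size given in Proposition 2.3(b).

For hardness, construct $H_1$ from a tiling instance, and let $d$ be its number of signals. Take $k=2d+k_0$, where the constant $k_0$ is large enough that $c(k)<k$ and $2\lceil\log_2k\rceil\le k/2$. Put $c=c(k)$. Pad the signal set of $H_1$ to size $k-2\kappa$ with signals admitted nowhere, and form $H_1^*$. Its specification has exactly $k$ denials. By Lemmas A.2, A.4(a), and 2.5(b), the specification is consistent, and it has a $c$-bounded model if there is a tiling.

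Conversely, a $c$-bounded model gives solutions $\mathcal T_1,\dots,\mathcal T_c$ of $H_1$ as in Lemma A.4(b). By Lemma 2.6(c), in each of them every $z_S$ carries $S$. In link 1 of $H_1$, only $v_u$ can carry $\langle u\rangle$. Hence all $c$ families $\mathcal T_r(v_u)$ are nonempty, and so each has exactly one member. Lemma A.2(c), applied to $\mathcal T_1$ with $b=1$, gives a tiling. ∎

### Proof of Theorem 3.4

The upper bounds are Proposition 2.3. For the lower bound, let $J=[k]$ and $h=\lfloor k/2\rfloor$. We first construct a network with $k$ sources, polynomially many links, and a set $Y_0$ of nodes, such that:

(i) in every $c$-solution, each $h$-element subset of $J$ is carried by a node in $Y_0$;

(ii) in some $c$-solution, every type of a node in $Y_0$ has size $h$.

If $k<8$, apply Lemma A.3 to all $h$-element subsets, and let $Y_0$ consist of their ports.

Suppose that $k\ge8$. Then $c\le2h\le2^{h-1}$, so $\kappa<h$. Arrange $J$ in a circle. For each interval $P$ of length $2\kappa$ and each $\kappa$-element set $C\subseteq P$, choose colors with $C_1=C$ and form $Q(J-P,1)^*$. There are at most $k4^\kappa\le4k^3$ such networks. Take their disjoint union and identify corresponding sources. Let $Y_0$ consist of the nodes $z_S$ with $|S|=h-\kappa$ in all the cubes. Property (ii) follows from Lemmas 2.6(a) and A.4(a).

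For (i), let $|U|=h$. We claim that $|U\cap P|=\kappa$ for some interval $P$. This is trivial if $\kappa=0$. Otherwise, the average of $|U\cap P|$ over the $k$ intervals is $2\kappa h/k$, which lies in $(\kappa-1,\kappa]$. So some value is at least $\kappa$ and some value is at most $\kappa$. The values at neighboring intervals differ by at most one, which proves the claim. In the network for this $P$ with $C_1=U\cap P$, Lemmas A.4(b) and 2.6(c) show that $z_{U-P}$ carries $C_1\cup(U-P)=U$.

Let $m_0$ be the number of links and sources so far. It is at most $p(k)$, for a polynomial $p$ independent of $c$. If $m\le p(k)$, there is nothing to prove. Otherwise, add layers $Y_1,\dots,Y_{m-m_0}$ and links $Y_{i-1}\leadsto Y_i$. Each layer has its own tag, and has one node admitting each $h$-element subset of $J$. The resulting specification has $k$ denials and $m$ assertions.

The solution in (ii) extends to the layers by giving each new node its admitted set as its only type. So the multiplicity is at most $c$. By (i) and induction on the layers, in every $c$-solution each new node carries its admitted set. By Lemma 2.5(a), every $c$-bounded model therefore has at least $(m-p(k))\binom kh$ worlds. ∎
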